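\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage{times}

\newtheorem{thm}{Theorem}
\newtheorem{prn}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{exmp}{Example}

\title{\LARGE\bf A Short Proof of Well-Posedness and Strong Convergence of
Port-Hamiltonian Primal-Dual Gradient Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Iftime and van der Schaft \cite{IS} on
primal-dual gradient dynamics for finite-horizon optimal control of linear
systems. The theorem states that, for a strictly convex running cost with
Lipschitz gradient, each relatively compact trajectory converges strongly to
the optimal solution. The original proof rests on an infinite-dimensional
LaSalle principle. We differentiate one explicit bilinear expression in the
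state and costate errors, and obtain a bound for the full error by the time
average of the primal error. Convergence follows in a few lines, with no
invariance principle and no semigroup theory, and compactness is needed only
for the state and control. The accompanying well-posedness theorem is derived
from linear semigroup theory and Picard iteration. The error bound also gives
exponential decay along orbits on which the dissipation is coercive in the
primal error.
\end{abstract}

\section{Introduction}

When an optimal control has to be recomputed online, there may be time for only
part of an optimization run. One then wants an algorithm whose intermediate
values approach the optimum and can be fed back to the plant. The
\emph{primal-dual gradient algorithm} \cite{AHU} suits this purpose, because in
continuous time it is a port-Hamiltonian system \cite{SDS,CS}. Gernandt and
Schaller \cite{GS} developed this structure for continuous-time optimal
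control, where the algorithm evolves in a function space, and studied its
stability under a strong accretivity hypothesis. Van der Schaft \cite{vdS}
wrote the algorithm as a partial differential equation in physical and
algorithmic time, and sketched a LaSalle argument for costs that are only
\emph{strictly} convex.

Iftime and van der Schaft made this argument rigorous. They show that the
equation generates a contraction semigroup \cite[Theorem 3]{IS} and that
relatively compact orbits converge to the optimal state, control and costate
\cite[Theorem 4]{IS}. The difficulty is that the dissipation does not involve
the costate. They overcome it with an invariance principle in Banach space. To
identify the invariant set, they derive an integrated equation for mild
solutions, which in turn needs the adjoint of an unbounded operator. We know of
no other proof at this level of generality.

The present paper proves both theorems under the same assumptions, by simpler
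means. The key step is to estimate the costate directly. Let $y$ and $q$ be the
state and costate errors, $X$ and $P$ their weights, and $R$ the
variation-of-constants operator of the controlled system. Then
\[
\frac{d}{d\tau}\langle Xy,RPq\rangle
=\langle Pq,q\rangle+\text{terms controlled by the primal error}.
\]
This identity replaces the invariance principle, the integrated equation, the
computation of the adjoint and the analysis of the invariant set. The same
operator $R$ yields the equilibrium, for which \cite{IS} invokes an abstract
maximum principle. The resulting proof of convergence
(Propositions~\ref{prn:eq} and~\ref{prn:est} and Theorem~\ref{thm:conv}) quotes
no outside result and is independent of Section~\ref{sec:wp}. For
well-posedness, linear theory takes the place of subdifferential calculus, the
sum theorem for maximal monotone operators and the nonlinear generation
theorems.

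The method has several precedents. Supplementing a weak Lyapunov function by an
auxiliary function is Matrosov's idea \cite{Mat,MM}. Qu and Li \cite{QL} use a
primal-dual cross term for strongly convex problems in finite dimension. Making
a cross term bounded by inverting a differential operator is a device of
hypocoercivity theory \cite{DMS}. Bounding the time integral of the squared
error and then using its monotonicity occurs, under strong monotonicity
hypotheses, in \cite[Proposition 3.5]{Nie} and \cite[Proposition 2.5]{GS}. The
dissipation identity is that of \cite{vdS,IS}, and Section~\ref{sec:wp} follows
the usual treatment of semilinear equations \cite{CH}. Our contribution is the
particular cross term, and the observation that it suffices under strict
convexity.

\medskip\noindent
\textbf{Notation.} On $L^2:=L^2(0,T;\mathbb R^k)$, for any $k$, the inner
product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $H^1$ is
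the corresponding Sobolev space. Matrices act on functions pointwise. We write
$\dot f$ for the derivative in physical time $t\in[0,T]$ and $f'$ for the
derivative in algorithmic time $\tau\ge0$.

\section{Preliminaries}

\subsection{Port-Hamiltonian system formulation}

Fix $T>0$, $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and
$x_0\in\mathbb R^n$. The \emph{optimal control problem} is
\begin{equation}\label{eq:ocp}
\min_{x\in H^1,\;u\in L^2}\int_0^TK(x,u)\,dt
\quad\text{subject to}\quad \dot x=Ax+Bu,\quad x(0)=x_0 .
\end{equation}
The following hypotheses are in force throughout.

\begin{ass}\label{ass:convex}
The running cost $K:\mathbb R^{n+m}\to\mathbb R$ is $C^1$ and strictly convex.
\end{ass}
\begin{ass}\label{ass:lip}
Its gradient $(K_x,K_u)$ has a global Lipschitz constant $L_K$.
\end{ass}
\begin{ass}\label{ass:opt}
The minimum in \eqref{eq:ocp} is attained, at $(x_\star,u_\star)$.
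\end{ass}

These are Assumptions 2--4 of \cite{IS}. The remaining one, integrability of
$K(x,u)$, is automatic since $K$ grows at most quadratically.

Choose any $\bar x\in H^1$ with $\bar x(0)=x_0$ and write
$x=\widetilde x+\bar x$. The unknown is $\xi=(\widetilde x,u,p)$ in
$\mathcal X:=L^2(0,T;\mathbb R^{n+m+n})$. Let $W=\operatorname{diag}(X,U,P)$
have symmetric positive definite blocks, and let $\mathcal X_W$ be $\mathcal X$
with the equivalent inner product
$\langle\xi,\zeta\rangle_W:=\langle W\xi,\zeta\rangle$. The \emph{optimizer
dynamics} \cite[(27)]{IS} are
\begin{equation}\label{eq:flow}
W\xi'=J\xi-g(\xi)+h ,
\end{equation}
where $h:=(0,0,A\bar x-\dot{\bar x})$ and
\[
J\xi:=\begin{pmatrix}-\dot p-A^\top p\\ -B^\top p\\
-\dot{\widetilde x}+A\widetilde x+Bu\end{pmatrix},
\qquad
g(\xi):=\begin{pmatrix}K_x(x,u)\\ K_u(x,u)\\ 0\end{pmatrix}.
\]
(In \cite{IS}, $g$ is written $\partial\Phi$.) The operator $J$ has the dense
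domain
\[
D(J):=\{\xi\in\mathcal X:\ \widetilde x,p\in H^1,\
\widetilde x(0)=0,\ p(T)=0\}.
\]
We use the solution concepts of \cite{IS}. A \emph{strong solution} is a
locally absolutely continuous $\xi:[0,\infty)\to\mathcal X$ that lies in $D(J)$
and satisfies \eqref{eq:flow} for a.e.\ $\tau$. A \emph{mild solution} is a
locally uniform limit of strong solutions that start in $D(J)$.

\subsection{Functional analytic preliminaries}

By Assumption~\ref{ass:lip}, $g$ maps $\mathcal X$ into itself with Lipschitz
constant $L_K$. By Assumption~\ref{ass:convex},
$(\nabla K(a)-\nabla K(b))^\top(a-b)>0$ for $a\ne b$. Hence
\begin{equation}\label{eq:mono}
\langle g(\xi)-g(\zeta),\xi-\zeta\rangle\ge0,
\end{equation}
with equality only if $\xi$ and $\zeta$ have the same state and control
components.

Let $y,q\in H^1$ with $y(0)=q(T)=0$. Integration by parts gives
$\langle-\dot q-A^\top q,y\rangle=\langle q,\dot y-Ay\rangle$, and therefore
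\begin{equation}\label{eq:skew}
\langle J\zeta,\zeta\rangle=0,\qquad \zeta\in D(J).
\end{equation}
Define a bounded operator $R$ on $L^2(0,T;\mathbb R^n)$ by
\[
(Rf)(t):=\int_0^te^{A(t-s)}f(s)\,ds .
\]
Then $Rf$ is the unique $H^1$ solution of $\dot z-Az=f$, $z(0)=0$. So for $y,q$
as above and $f\in L^2$,
\begin{equation}\label{eq:R}
R(\dot y-Ay)=y,\qquad
\langle-\dot q-A^\top q,Rf\rangle=\langle q,f\rangle .
\end{equation}

Section~\ref{sec:wp} also uses the Lumer--Phillips theorem and the regularity
of the linear variation-of-constants formula, in the following form.

\begin{thm}[{\cite[Chapters 2--4]{CH}}]\label{thm:LP}
Let $G$ be a densely defined linear operator on a real Hilbert space, with
$I-G$ onto and $\langle G\zeta,\zeta\rangle\le0$ on $D(G)$. Then $I-\lambda G$
is bijective with $\|(I-\lambda G)^{-1}\|\le1$ for all $\lambda>0$, and $G$
generates a strongly continuous contraction semigroup $e^{\tau G}$. If
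$\xi_0\in D(G)$ and $f$ is locally Lipschitz on $[0,\infty)$, then
$\xi(\tau)=e^{\tau G}\xi_0+\int_0^\tau e^{(\tau-s)G}f(s)\,ds$ is $C^1$, takes
its values in $D(G)$, and satisfies $\xi'=G\xi+f$.
\end{thm}

\section{Well-posedness of the optimizer dynamics}\label{sec:wp}

Put $G:=W^{-1}J$, $F(\xi):=W^{-1}(g(\xi)-h)$ and $\mathcal A_W:=F-G$, so that
\eqref{eq:flow} reads $\xi'+\mathcal A_W\xi=0$. On $\mathcal X_W$ the map $F$
has a Lipschitz constant $\ell$, and $\mathcal A_W$ is monotone by
\eqref{eq:mono} and \eqref{eq:skew}.

\begin{prn}\label{prn:G}
The operator $G$ satisfies the hypotheses of Theorem~\ref{thm:LP} on
$\mathcal X_W$.
\end{prn}
\begin{proof}
See Appendix~\ref{app:G}.
\end{proof}

The next statement is \cite[Theorem 3]{IS}, with $C^1$ in place of
$W^{1,\infty}$.

\begin{thm}\label{thm:wp}
Each $\xi_0\in\mathcal X$ is the initial value of exactly one mild solution
$\xi(\tau)=S_W(\tau)\xi_0$. The maps $S_W(\tau)$ form a continuous contraction
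semigroup on $\mathcal X_W$, and
\begin{equation}\label{eq:res}
S_W(\tau)\xi_0=\lim_{N\to\infty}
\Bigl(I+\frac\tau N\mathcal A_W\Bigr)^{-N}\xi_0
\end{equation}
uniformly for bounded $\tau$. If $\xi_0\in D(J)$, then $\xi$ is a strong
solution of class $C^1$, and for all $\tau\ge0$
\begin{equation}\label{eq:speed}
\xi(\tau)\in D(J),\qquad
\|\mathcal A_W\xi(\tau)\|_W\le\|\mathcal A_W\xi_0\|_W .
\end{equation}
\end{thm}

\begin{proof}
Since $F$ is globally Lipschitz, Picard iteration gives a unique continuous
solution on $[0,\infty)$ of
\[
\xi(\tau)=e^{\tau G}\xi_0-\int_0^\tau e^{(\tau-s)G}F(\xi(s))\,ds .
\]
Call it $S_W(\tau)\xi_0$. By uniqueness $S_W$ is a semigroup, and by Gronwall's
inequality $S_W(\tau)$ has Lipschitz constant $e^{\ell\tau}$.

If $\xi_0\in D(J)$, the integral equation gives
$\|\xi(\delta)-\xi_0\|_W=O(\delta)$ as $\delta\downarrow0$. As
$\|\xi(\tau+\delta)-\xi(\tau)\|_W\le e^{\ell\tau}\|\xi(\delta)-\xi_0\|_W$, both
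$\xi$ and $F\circ\xi$ are locally Lipschitz. By Theorem~\ref{thm:LP}, $\xi$ is
a $C^1$ strong solution with values in $D(J)$. Since $D(J)$ is dense,
$S_W(\cdot)\xi_0$ is a mild solution for every $\xi_0\in\mathcal X$.

Two strong solutions satisfy
$\frac12\frac d{d\tau}\|\xi-\zeta\|_W^2
=-\langle\mathcal A_W\xi-\mathcal A_W\zeta,\xi-\zeta\rangle_W\le0$ a.e.
So their distance is nonincreasing, and mild solutions inherit this property.
This proves uniqueness and contractivity. Dividing
$\|\xi(\tau+\delta)-\xi(\tau)\|_W\le\|\xi(\delta)-\xi_0\|_W$ by $\delta$ and
letting $\delta\downarrow0$ gives the bound in \eqref{eq:speed}. Formula
\eqref{eq:res}, which is not used below, is proved in Appendix~\ref{app:res}.
\end{proof}

\section{Convergence}

We begin by constructing the limit. Let $p_\star\in H^1$ solve the linear
equation
\[
-\dot p_\star-A^\top p_\star=K_x(x_\star,u_\star),\qquad p_\star(T)=0 .
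\]

\begin{prn}\label{prn:eq}
The point $\xi_\star:=(x_\star-\bar x,u_\star,p_\star)\in D(J)$ is an
equilibrium of \eqref{eq:flow}.
\end{prn}

\begin{proof}
The first and third rows of $J\xi_\star-g(\xi_\star)+h$ vanish by the equations
for $p_\star$ and $x_\star$. For $v\in L^2$ and $\varepsilon\in\mathbb R$, the
pair $(x_\star,u_\star)+\varepsilon(RBv,v)$ is admissible in \eqref{eq:ocp}.
Its cost is differentiable in $\varepsilon$ by Assumption~\ref{ass:lip}, and
minimal at $\varepsilon=0$. With \eqref{eq:R} this gives
\[
0=\langle K_x(x_\star,u_\star),RBv\rangle+\langle K_u(x_\star,u_\star),v\rangle
=\langle B^\top p_\star+K_u(x_\star,u_\star),v\rangle .
\]
As $v$ is arbitrary, the second row vanishes too.
\end{proof}

\subsection{Dissipation of the shifted Hamiltonian and a cross term}

For $\xi\in\mathcal X$ write $\eta=(y,v,q):=\xi-\xi_\star$ and
$(k_x,k_u,0):=g(\xi)-g(\xi_\star)$. The \emph{shifted Hamiltonian} is
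$\frac12\|\eta\|_W^2$. The \emph{primal error} and the \emph{dissipation} are
\[
E(\xi):=\|(y,v)\|,\qquad
\mathscr D(\xi):=\langle k_x,y\rangle+\langle k_u,v\rangle .
\]
Both depend only on $(\widetilde x,u)$ and are Lipschitz on bounded sets.
Assumption~\ref{ass:lip} gives $\|k_x\|\le L_KE$. By \eqref{eq:mono},
$\mathscr D\ge0$, and $\mathscr D>0$ wherever $E>0$.

\begin{prn}\label{prn:est}
There is a constant $c$, depending only on $T,A,B,W$ and $L_K$, such that every
mild solution satisfies, for all $\tau\ge0$ and with $r:=\|\eta(0)\|_W$,
\begin{align}
&\|\eta(\tau)\|_W^2+2\int_0^\tau\mathscr D(\xi(s))\,ds=r^2,\label{eq:energy}\\
&\tau\,\|\eta(\tau)\|_W^2\le c\,r^2+c\,r\int_0^\tau E(\xi(s))\,ds .
\label{eq:key}
\end{align}
\end{prn}

\begin{proof}
Both relations are preserved under uniform limits on $[0,\tau]$, so we may
assume that $\xi$ is a strong solution. By Proposition~\ref{prn:eq},
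\begin{equation}\label{eq:error}
W\eta'=J\eta-(k_x,k_u,0)\quad\text{a.e.}
\end{equation}
Pairing with $\eta$, using \eqref{eq:skew} and integrating gives
\eqref{eq:energy}. In particular $\|\eta\|_W$ is nonincreasing and at most $r$.

Now consider the locally absolutely continuous function
\[
C:=\langle Xy,RPq\rangle .
\]
The first and third rows of \eqref{eq:error}, followed by \eqref{eq:R}, give
\begin{align*}
C'&=\langle-\dot q-A^\top q-k_x,\,RPq\rangle
+\langle Xy,\,R(-\dot y+Ay+Bv)\rangle\\
&=\langle q,Pq\rangle-\langle k_x,RPq\rangle+\langle Xy,\,RBv-y\rangle .
\end{align*}
Hence
\[
\|\eta\|_W^2=C'+\langle k_x,RPq\rangle+\langle Xy,\,2y-RBv\rangle
+\langle Uv,v\rangle .
\]
In each of these three inner products, the norm of the first factor is at most
a constant times $E$, and that of the second is at most a constant times $r$.
So for a suitable $c$ we have $\|\eta\|_W^2\le C'+c\,rE$, and also
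$|C|\le c\,r^2/2$. Integrate the first inequality over $[0,\tau]$. Since
$\|\eta\|_W$ is nonincreasing, \eqref{eq:key} follows.
\end{proof}

\subsection{Convergence of relatively compact orbits}

The following result contains \cite[Theorem 4]{IS}.

\begin{thm}\label{thm:conv}
Let $\xi$ be a mild solution of \eqref{eq:flow}. Suppose that its orbit is
relatively compact in $\mathcal X$, or merely that
$\{(\widetilde x(\tau),u(\tau)):\tau\ge0\}$ has compact closure $\mathcal K$ in
$L^2$. Then
\begin{equation}\label{eq:conv}
\lim_{\tau\to\infty}\|\xi(\tau)-\xi_\star\|=0 .
\end{equation}
\end{thm}

\begin{proof}
Let $\varepsilon>0$. On the compact set $\mathcal K\cap\{E\ge\varepsilon\}$ the
quotient $E/\mathscr D$ is continuous, hence bounded by some $M\ge0$. Thus
$E\le\varepsilon+M\mathscr D$ along the orbit, and \eqref{eq:energy} gives
$\int_0^\tau E(\xi(s))\,ds\le\varepsilon\tau+Mr^2$. By \eqref{eq:key},
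\[
\|\eta(\tau)\|_W^2\le c\,r\varepsilon+\frac{c\,r^2(1+Mr)}{\tau}.
\]
Let $\tau\to\infty$ and then $\varepsilon\to0$.
\end{proof}

Applied to constant solutions, the theorem shows that $\xi_\star$ is the only
equilibrium. By Proposition~\ref{prn:eq}, the optimal state, control and
costate are therefore unique. This completes the proof of the main results of
\cite{IS}. For completeness we also deduce the two convergence criteria given
there.

\begin{cor}\label{cor:crit}
\textup{(i)} If $\xi_0\in D(J)$, then $\widetilde x(\tau)$ is bounded in $H^1$.
If $u(\tau)$ is also bounded in $H^1$, then \eqref{eq:conv} holds.

\noindent\textup{(ii)} If \eqref{eq:conv} holds for a dense set of initial
values, then it holds for all of them.
\end{cor}

\begin{proof}
(i) By \eqref{eq:energy} and \eqref{eq:speed}, $\xi$ and $\xi'$ are bounded in
$\mathcal X$. The third row of \eqref{eq:flow} then bounds
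$\dot{\widetilde x}$ in $L^2$. Bounded subsets of $H^1$ are relatively compact
in $L^2$, so Theorem~\ref{thm:conv} applies.

(ii) For each $\zeta$ in the dense set, contractivity gives
$\limsup_{\tau\to\infty}\|\eta(\tau)\|_W\le\|\xi_0-\zeta\|_W$.
\end{proof}

Since \eqref{eq:key} is quantitative, it also yields rates.

\begin{cor}\label{cor:exp}
Suppose that $\mathscr D\ge\mu E^2$ along a mild solution, with $\mu>0$. Then
$\|\eta(\tau)\|_W\le2^{1-\tau/\tau_0}\|\eta(0)\|_W$, where $\tau_0$ depends
only on $c$ and $\mu$. In particular, $\xi_\star$ is globally exponentially
stable if $K$ is strongly convex.
\end{cor}

\begin{proof}
The Cauchy--Schwarz inequality and \eqref{eq:energy} give
$\int_0^\tau E(\xi(s))\,ds\le r\sqrt{\tau/\mu}$. By \eqref{eq:key},
$\|\eta(\tau)\|_W^2\le c\,(\tau^{-1}+(\mu\tau)^{-1/2})\,r^2$. Choose $\tau_0$
so that the coefficient of $r^2$ equals $1/4$, and restart the solution at
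$\tau_0,2\tau_0,\dots$.
\end{proof}

\begin{exmp}
Take $n=m=1$ and $K(x,u)=\log\cosh x+\frac12u^2$, as in \cite[Example 2]{IS}.
The Hessian is $\operatorname{diag}(1/\cosh^2x,1)$, and the cost in
\eqref{eq:ocp} is a continuous, convex and coercive function of $u\in L^2$. So
Assumptions~\ref{ass:convex}--\ref{ass:opt} hold. Let $\xi_0\in D(J)$. By
Corollary~\ref{cor:crit}(i), some $\rho$ bounds $|x|$ and $|x_\star|$ for all
$t$ and $\tau$. Then $\mathscr D\ge E^2/\cosh^2\rho$ along the orbit, and the
solution converges exponentially. By Corollary~\ref{cor:crit}(ii), all mild
solutions converge. The rate obtained depends on $\xi_0$, in agreement with
\cite[Example 3]{IS}, where a uniform exponential estimate is shown to fail.
\end{exmp}

\section{Conclusions and Outlook}

The dissipation of the shifted Hamiltonian controls the state and the control,
and the cross term $\langle Xy,RPq\rangle$ controls the costate. Together they
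give the convergence theorem of \cite{IS} by a direct estimate. Compactness
enters only through the inequality $E\le\varepsilon+M\mathscr D$; we have not
decided whether it can be dispensed with for every cost satisfying
Assumptions~\ref{ass:convex}--\ref{ass:opt}. Since the estimate relies on
little more than \eqref{eq:skew} and \eqref{eq:R}, it may also be useful for
discretizations that preserve these identities.

\appendix
\section{Proofs}

\subsection{A proof of Proposition~\ref{prn:G}}\label{app:G}

By \eqref{eq:skew}, $\langle G\zeta,\zeta\rangle_W=0$. It remains to solve
$(W-J)\zeta=f$ for $\zeta=(y,v,q)\in D(J)$, given $f\in\mathcal X$. The second
row gives $v=U^{-1}(f_2-B^\top q)$. The other two rows then form a linear
ordinary differential equation for $(y,q)$ with $L^2$ forcing. Solve it with
$y(0)=0$ and $q(0)=a\in\mathbb R^n$. The map $a\mapsto q(T)$ is affine, and its
linear part is injective. Indeed, if $f=0$ and $q(T)=0$, then $\zeta\in D(J)$
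and $\|\zeta\|_W^2=\langle J\zeta,\zeta\rangle=0$, so $a=0$. The map is
therefore onto $\mathbb R^n$, and some $a$ gives $q(T)=0$. \qed

\subsection{A proof of formula \eqref{eq:res}}\label{app:res}

For $0<\lambda<1/\ell$, the equation $\zeta+\lambda\mathcal A_W\zeta=f$ is the
fixed-point equation of the strict contraction
$\zeta\mapsto(I-\lambda G)^{-1}(f-\lambda F(\zeta))$. Hence
$Q_\lambda:=(I+\lambda\mathcal A_W)^{-1}$ is defined on all of $\mathcal X_W$.
It is nonexpansive because $\mathcal A_W$ is monotone.

Let $\xi_0\in D(J)$, $0<\tau\le b$, $N>b\ell$ and $\lambda=\tau/N$. Let
$\omega$ be the modulus of continuity of $\xi'$ on $[0,b]$. Since
$\xi(s)=Q_\lambda(\xi(s)-\lambda\xi'(s))$, for $\lambda\le s\le b$ we have
\[
\|\xi(s)-Q_\lambda\xi(s-\lambda)\|_W
\le\|\xi(s)-\lambda\xi'(s)-\xi(s-\lambda)\|_W\le\lambda\,\omega(\lambda).
\]
Adding these errors for $s=\lambda,2\lambda,\dots,N\lambda$ gives
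$\|\xi(\tau)-Q_\lambda^N\xi_0\|_W\le b\,\omega(b/N)$, which tends to zero
uniformly in $\tau$. As $S_W(\tau)$ and $Q_\lambda^N$ are nonexpansive, the
uniform convergence extends by density to every $\xi_0\in\mathcal X$. \qed

\end{document}
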